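# Driver Equilibria in Mixed Autonomy Ride-Sharing Networks: A Sharp Pay Floor Under Strict Priority and Hardness Under Weighted Priority

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary, equidistant ride-sharing model of Wei, Pedarsani and Coogan, in which human-driven vehicles (HVs) and autonomous vehicles (AVs) serve the same riders. We fix the platform's prices, compensations, AV fleet and AV relocation rule, none of which need be optimal, and ask whether the response of freely entering drivers can be predicted. Let $\beta$ be the probability that a driver stays for another period, and measure pay in units of a driver's per-period outside option. First, suppose one vehicle type has strict priority and every ride pays more than $\beta$. Given the demand left open to drivers, we show that the equilibria are the optimal solutions of a convex program, that drivers' earnings are unique, and that a simple adjustment of entry converges. Approximate equilibria can be computed in polynomial time whenever every ride pays at least $\beta$. Next, we show that this floor is exact: with any lower floor the problem is PPAD-complete, even without AVs. Finally, if rides are shared between HVs and AVs in proportion to their numbers, no floor suffices. With location-dependent AV relocation, the problem is then PPAD-complete for every $\beta$ and every uniform compensation above $1$.

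## I. Introduction

Ride-sharing platforms have begun to dispatch autonomous vehicles (AVs) alongside human-driven vehicles (HVs). A platform controls its AVs directly, but drivers decide for themselves whether and where to work. To evaluate a fare schedule, a commission rate, a minimum pay rule or an AV deployment, one must therefore predict how drivers will respond.

Bimpikis, Candogan and Saban [2] introduced a network model of this response. Wei, Pedarsani and Coogan [1] added AVs and three ways of assigning riders: to HVs first, to AVs first, or in proportion to the vehicles present (weighted priority). They report that the three assignments yield the same optimal profit. The convex programs of [1] and [2] choose the vehicle flows first and then construct compensations that support them. They do not determine what drivers do under other compensations, or whether that response is unique. Convex descriptions of driver behavior are known for a different class of models, in which drivers queue until they are matched [3], [4]. A recent road-level equilibrium model is given in [5].

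In this paper, we study the drivers' response to an arbitrary platform policy in the model of [1]. Drivers stay for another period with probability $\beta$, and pay is measured in units of their per-period outside option. Our findings are as follows.

1) Under HV or AV priority, suppose every ride pays more than $\beta$. Given the demand open to drivers, the equilibria solve a convex program, earnings are unique, and an entry adjustment process converges (Theorems 1 and 2). An approximate equilibrium can be computed in polynomial time if every ride pays at least $\beta$ (Theorem 3).

2) With any floor below $\beta$, computing an approximate equilibrium is PPAD-complete, and so as hard as finding a Nash equilibrium. This holds without AVs, and hence already in the model of [2] (Theorem 4).

3) Under weighted priority, with location-dependent AV relocation, the problem is PPAD-complete even if all rides have the same price and pay the same amount $c$, for any fixed $c>1$ (Theorem 5).

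The compensations constructed in [1] are at least $1$, so they lie above the floor. Our results thus separate the three assignments at ordinary levels of pay. Favoring either vehicle type keeps the market predictable, while treating both types alike does not, unless PPAD has polynomial-time algorithms. We do not use the optimality results of [1].

Our use of log-convexity is in the spirit of the convex program for linear exchange markets in [6]. The hardness proofs start from the Pure-Circuit problem [7] and pass through a variant of the threshold games of [8], which have also been used for auction markets [9]. To our knowledge, the convex program, the monotonicity inequality of Lemma 3 and the two network constructions are new.

Section II defines the model, and Section III treats existence. Section IV studies HV and AV priority, and Section V shows that the floor is sharp. Section VI studies weighted priority, and Section VII concludes.

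## II. Problem Formulation

### A. Model Definition

*Riders.* There are $n\ge2$ locations, and every trip takes one period. The price at location $i$ leaves a mass $d_i\ge0$ of riders per period, and prices enter only through $d$. A fraction $\alpha_{ij}$ of these riders travel to $j$, and $A=[\alpha_{ij}]$.

*HVs.* After each period a driver stays with probability $\beta\in(0,1)$. Drivers may enter at any location and have a lifetime outside option $\omega$. We choose the unit of money so that $(1-\beta)\omega=1$.

*AVs.* The fleet has mass $Z\ge0$. An AV left idle at $i$ is sent to $j$ with probability $R_{ij}$, where $R$ is row-stochastic. Every pattern of AV relocation flows in [1] has this form.

*Platform.* The platform pays $c_i\ge0$ for a ride from $i$. Its policy $(d,c,Z,R)$ is given.

**Assumption 1.** *The matrix $A$ is row-stochastic with zero diagonal, and its graph is strongly connected.*

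This assumption is in force throughout. Minima, maxima and positive parts of vectors are taken coordinatewise.

### B. Priority Assignments

Let $x_i,z_i\ge0$ be the masses of HVs and AVs at $i$. Let $q_i$ be the probability that a driver at $i$ receives a ride. HVs then serve $h_i=q_ix_i$ rides, and we write $a_i$ for the rides served by AVs. For $m>0$ put $f(m,s)=\min\{1,m/s\}$ with $f(m,0)=1$, and put $f(0,s)=0$. The three assignments are:

- *HV priority:* $q_i=f(d_i,x_i)$ and $a_i=\min\{z_i,d_i-h_i\}$.
- *AV priority:* $a_i=\min\{z_i,d_i\}$ and $q_i=f(d_i-a_i,x_i)$.
- *Weighted priority:* $q_i=f(d_i,x_i+z_i)$ and $a_i=q_iz_i$.

We call the first two *strict*. All three coincide when $Z=0$.

### C. Equilibrium Definition

Let $\delta_i\ge0$ be the entry of new drivers at $i$, and $y_{ij}\ge0$ the unmatched drivers who move from $i$ to $j$. The flows are stationary when

$$x_i=\beta\sum_j(\alpha_{ji}h_j+y_{ji})+\delta_i,\qquad \sum_jy_{ij}=x_i-h_i,\tag{1}$$

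$$z=A^Ta+R^T(z-a),\qquad \sum_iz_i=Z.\tag{2}$$

Expected lifetime earnings are the unique solution of

$$V_i=q_i\Big(c_i+\beta\sum_j\alpha_{ij}V_j\Big)+(1-q_i)\beta\max_jV_j.\tag{3}$$

**Definition 1.** *The pair $(x,z)$ is an equilibrium if (1)–(3) hold for some $y,\delta\ge0$, and $V_i\le\omega$ for all $i$, with equality whenever $\delta_i+\sum_jy_{ji}>0$.*

The inequality $V_i\le\omega$ expresses free entry. It is described in the text of [1], and we include it in the definition.

To simplify these conditions, put $\gamma_i=c_i-\beta$ and define $W$, $r$ and $e$ by

$$W_i=q_ir_i,\qquad r=\gamma+\beta AW,\qquad e=x-\beta A^Th.\tag{4}$$

Here $r_i$ is the gain from receiving a ride rather than going unmatched, and $e_i$ is the mass of drivers who come to $i$ by choice. The linear system for $W$ is a contraction. With $\bar r=\|\gamma\|_\infty/(1-\beta)$, the solutions for any $q,q'\in[0,1]^n$ satisfy

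$$\|W\|_\infty\le\|r\|_\infty\le\bar r,\qquad \|W-W'\|_\infty\le\frac{\bar r}{1-\beta}\|q-q'\|_\infty.\tag{5}$$

**Lemma 1.** *The pair $(x,z)$ is an equilibrium if and only if (2) holds and*

$$\min\{e_i,\,1-W_i\}=0\quad\text{for all }i.\tag{6}$$

*Proof.* Let $V^M$ solve (3) with $\max_jV_j$ replaced by a number $M$. Substitution gives $V^\omega=\beta\omega\mathbf 1+W$. Each $V_i^M$ is affine in $M$ with slope in $[0,\beta]$. Hence $\max_iV^M_i-M$ is strictly decreasing in $M$, and it vanishes at $M=\max_iV_i$.

It follows that $\max_i V_i\le\omega$ if and only if $\max_i W_i\le1$. Equality holds in both or in neither, and in the former case $V=\beta\omega\mathbf 1+W$. So, for any set $E$, "$V\le\omega$ with equality on $E$" is equivalent to "$W\le1$ with equality on $E$."

By (1), $e_i=\delta_i+\beta\sum_jy_{ji}$, so an equilibrium satisfies (6). Conversely, assume (6). If $e=0$, then $x=0$ and we take $y=\delta=0$. Otherwise take $y_{ji}=(x_j-h_j)e_i/\sum_ke_k$ and $\delta_i=e_i-\beta\sum_jy_{ji}$. Then $\delta\ge0$, because $\sum_ke_k\ge\beta\sum_k(x_k-h_k)$. ∎

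**Definition 2.** *A pair $x,z\ge0$ with $\sum_iz_i=Z$ is an $\varepsilon$-equilibrium if (6) and the first equation of (2) hold within $\varepsilon$ in every coordinate. The* equilibrium problem *is to find an $\varepsilon$-equilibrium, given rational $A,\beta,d,c,Z,R$ and $\varepsilon>0$ in binary.*

## III. Existence of Equilibria

We first consider the AVs alone.

**Lemma 2.** *For any $m\ge0$, the system*

$$z=A^T\min\{z,m\}+R^T(z-m)^+,\qquad\sum_iz_i=Z$$

*has a solution $z\ge0$, computable in polynomial time for rational data. The solution is unique if some column of $R$ is positive.*

*Proof.* Start from $z=0$, which solves the first equation. Given a solution of that equation, let $P$ have the $i$th row of $A$ if $z_i<m_i$, and the $i$th row of $R$ otherwise. Let $\pi$ be a stationary distribution of $P$. As $t$ increases, $z+t\pi$ solves the first equation until a new coordinate reaches $m_i$. Stop there, or when the total mass reaches $Z$, and repeat. There are at most $n+1$ rounds. Each multiplies the common denominator by an integer of polynomial length.

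Now let $z\ne z'$ be solutions, and let $S=\{i:z_i>z'_i\}$, a nonempty proper subset. The served and idle parts of $z_i$ are both nondecreasing in $z_i$. Summing the difference of the two equations over $S$ therefore shows that, for each $i\in S$, row $i$ of $A$ or row $i$ of $R$ is supported in $S$. By strong connectivity, the latter holds for some $i\in S$. So the index of a positive column of $R$ lies in $S$. By symmetry it also lies in $\{i:z_i<z_i'\}$, a contradiction. ∎

Under strict priority, the equilibrium conditions separate. Define the *demand open to drivers*, $m$, as follows.

- Under HV priority, $m=d$. Once $x$ is known, Lemma 2 applied to $d-h$ supplies $z$.
- Under AV priority, $z$ is any solution of the system in Lemma 2 applied to $d$, and $m=(d-z)^+$.

In both cases it remains to find $x$ satisfying (6) with $q_i=f(m_i,x_i)$. We call such an $x$ a *driver equilibrium for $m$*. It is an equilibrium of the network with demand $m$ and no AVs.

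**Proposition 1.** *Under each assignment an equilibrium exists, and the equilibrium problem is in PPAD.*

*Proof.* By the separation above, it suffices to treat weighted priority, which includes the case $Z=0$. Let $X=(1+\bar r)(1+\sum_id_i)$. On the polytope $[0,X]^n\times\{z\ge0:\sum_iz_i=Z\}$ consider the map

$$(x,z)\mapsto\big(\max\{\beta A^Th,\;x+W-\mathbf 1\},\;A^Ta+R^T(z-a)\big).$$

If $x_i\ge\bar rd_i$, then $W_i\le1$. Otherwise $x_i+W_i\le\bar rd_i+\bar r\le X$. So the map sends the polytope into itself.

Its first component equals $x-\min\{e,\mathbf 1-W\}$. Hence its fixed points are equilibria, and points that it moves by at most $\varepsilon$ are $\varepsilon$-equilibria. The map is computable in polynomial time, and by (5) it has a Lipschitz constant of polynomial bit length. Brouwer's theorem gives existence. Finding a point moved by at most $\varepsilon$ under such a map is in PPAD [10]. ∎

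## IV. Convexification for HV and AV Priority Assignments

Fix the demand $m$ open to drivers, and let $I=\{i:m_i>0\}$.

**Assumption 2.** *Every compensation satisfies $c_i>\beta$. In the original units, $c_i>\beta(1-\beta)\omega$.*

Under this assumption, $W\ge0$ and $r\ge\gamma>0$, so a driver always prefers a ride to going unmatched.

Let $u_i\ge0$ stand for the idle drivers at $i$. Put $q_i(u)=m_i/(m_i+u_i)$ for $i\in I$ and $q_i(u)=0$ otherwise. Let $W(u)$ be the corresponding solution of (4), and consider

$$\begin{aligned}\min_{h,u}\quad&\sum_i(h_i+u_i-c_ih_i)\\ \text{s.t.}\quad&0\le h\le m,\quad u\ge0,\quad h+u\ge\beta A^Th,\quad W(u)\le\mathbf 1.\end{aligned}\tag{7}$$

Problem (7) maximizes the drivers' total surplus subject to no further entry being profitable. It omits the nonconvex requirement that drivers are idle only where demand is exhausted.

**Theorem 1.** *Under Assumption 2, problem (7) is convex and has optimal value zero. A pair $(h,u)$ is optimal if and only if $h=\min\{x,m\}$ and $u=(x-m)^+$ for a driver equilibrium $x$ for $m$.*

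*Proof.* With $Q=\operatorname{diag}(q(u))$, we have $W(u)=\sum_{k\ge0}(\beta QA)^kQ\gamma$. Since $\gamma>0$, each $W_i$ is a nonnegative combination of products of the functions $q_j$, $j\in I$. These functions are log-convex, so their products are convex. Thus (7) is convex.

For feasible $(h,u)$ put $e=h+u-\beta A^Th$. The objective equals $\langle e,\mathbf 1\rangle-\langle\gamma,h\rangle$, and $\langle e,W\rangle=\langle h+u,W\rangle-\langle h,r-\gamma\rangle$. Substituting $W_i=q_i(u)r_i$ gives

$$\sum_i(h_i+u_i-c_ih_i)=\sum_ie_i(1-W_i)+\sum_{i\in I}r_i\,\frac{u_i(m_i-h_i)}{m_i+u_i}.\tag{8}$$

Every term on the right is nonnegative. Put $x=h+u$. The second sum vanishes exactly when $h=\min\{x,m\}$, and then $q_i(u)=f(m_i,x_i)$. Given this, the first sum vanishes exactly when (6) holds. So the feasible points of value zero are precisely those given by driver equilibria. One exists by Proposition 1. ∎

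We next show how earnings respond to entry. For any $e\ge0$, the equation $x=e+\beta A^T\min\{x,m\}$ is an $\ell_1$-contraction. It defines a continuous, piecewise affine function $x(e)$, and hence $q$ and $W$ as functions of $e$. The effects of entry at one location on earnings at another are not symmetric in general. They nevertheless satisfy the following inequality.

**Lemma 3.** *Under Assumption 2, for all $e,e'\ge0$,*

$$\langle e'-e,\;W'-W\rangle\le-\frac12\sum_{i\in I}m_i\gamma_i(q_i'-q_i)^2.\tag{9}$$

*Proof.* Parametrize the segment from $e$ to $e'$ by $[0,1]$. Split it into finitely many intervals on which $x$ is affine and no $x_i-m_i$ changes sign. Dots denote derivatives on such an interval. From $\dot e=\dot x-\beta A^T\dot h$ and $\dot r=\beta A\dot W$,

$$\langle\dot e,\dot W\rangle=\sum_i(\dot x_i\dot W_i-\dot h_i\dot r_i).$$

Terms with $i\notin I$ vanish. For $i\in I$ we have $W_i>0$. Put $\lambda_i=\dot W_i/W_i$ and $\rho_i=\dot r_i/r_i$, so that $\lambda_i-\rho_i=\dot q_i/q_i$.

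If $x_i\le m_i$, then $h_i=x_i$ and $W_i=r_i$, so the $i$th term is zero and $\lambda_i=\rho_i$. If $x_i\ge m_i$, then $\dot h_i=0$ and $\dot x_i/x_i=\rho_i-\lambda_i$. In both cases the $i$th term equals

$$x_iW_i(\rho_i-\lambda_i)\lambda_i=\tfrac12x_iW_i\big[\rho_i^2-\lambda_i^2-(\rho_i-\lambda_i)^2\big].$$

Since $\beta(AW)_i\le r_i$, the Cauchy–Schwarz inequality gives $\dot r_i^2\le r_i\,\beta\sum_{j\in I}\alpha_{ij}W_j\lambda_j^2$. Using $x_iW_i=h_ir_i$ and $\beta A^Th\le x$, we obtain

$$\sum_{i\in I}x_iW_i\rho_i^2=\sum_{i\in I}h_i\frac{\dot r_i^2}{r_i}\le\sum_{j\in I}\beta(A^Th)_jW_j\lambda_j^2\le\sum_{j\in I}x_jW_j\lambda_j^2 .$$

Therefore $\langle\dot e,\dot W\rangle\le-\frac12\sum_{i\in I}h_ir_i(\dot q_i/q_i)^2$. Now $h_i=m_i$ whenever $\dot q_i\ne0$, while $r_i\ge\gamma_i$ and $q_i\le1$. So the last bound is at most $-\frac12\sum_{i\in I} m_i\gamma_i\dot q_i^2$. Integrating and applying Jensen's inequality gives (9). ∎

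Lemma 3 also shows how the market can find its equilibrium. Suppose entry rises where earnings exceed the outside option and falls where they are below it, with the flows settling between adjustments:

$$e^{k+1}=\big(e^k+\eta\,(W^k-\mathbf 1)\big)^+,\tag{10}$$

where $W^k$ corresponds to $e^k$.

**Theorem 2.** *Under Assumption 2, the driver equilibria for $m$ form a convex set, and all of them have the same matching probabilities $q$ and the same earnings $V$. For all sufficiently small $\eta>0$, the iteration (10) converges from every $e^0\ge0$ to the vector $e$ of a driver equilibrium.*

*Proof.* Convexity follows from Theorem 1. For two driver equilibria, (6) gives

$$\langle e'-e,W'-W\rangle=\langle e',\mathbf 1-W\rangle+\langle e,\mathbf 1-W'\rangle\ge0 .$$

By (9), $q=q'$, and then $V=V'$ by (3).

By (5) and (9), there is $\mu>0$ such that $H(e)=\mathbf 1-W$ satisfies

$$\langle e'-e,H(e')-H(e)\rangle\ge\mu\|H(e')-H(e)\|_2^2\quad\text{for all }e,e'\ge0 .$$

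For a map with this property (co-coercivity), the projected iteration with step $0<\eta<2\mu$ converges to a solution of the variational inequality whenever one exists [11, Ch. 12]. On the nonnegative orthant, that variational inequality is (6). ∎

Thus earnings are unique under HV priority. Under AV priority they are unique given $z$, and unique outright if $R$ has a positive column. The vector $x$ itself may fail to be unique when drivers are indifferent about entering.

**Theorem 3.** *Under HV or AV priority, if $c_i\ge\beta$ for all $i$, the equilibrium problem can be solved in time polynomial in the input length, including $\log(1/\varepsilon)$.*

*Proof.* By Lemma 2, it suffices to find an approximate driver equilibrium for a rational $m$. Raising every $c_i$ by $(1-\beta)\varepsilon/2$ changes $W$ by at most $\varepsilon/2$ at each $x$. So we may impose Assumption 2.

Delete the coordinates $h_i$ with $i\notin I$ from (7), and add the constraints $u_i\le2X$, with $X$ as in Proposition 1. The optimal value remains zero. The feasible set is now bounded and contains the box $0\le h\le m$, $X\le u_i\le2X$. It has a polynomial-time separation oracle, since $W(u)$ and its gradient are obtained by solving linear systems. The ellipsoid method [12] therefore finds a feasible point of value at most $\zeta$ in time polynomial in the input length and $\log(1/\zeta)$.

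By (8), this point satisfies

$$0\le\min\{e_i,1-W_i\}\le\sqrt\zeta,\qquad \min\{u_i,m_i-h_i\}\le\sqrt{\zeta(m_i+2X)/\gamma_i}.$$

Put $x=h+u$. The true served and idle masses at $x$ differ from $h_i$ and $u_i$ by $\min\{u_i,m_i-h_i\}$. The vectors $e$ and $W$ are Lipschitz in $(h,u)$, with constants of polynomial bit length. Hence $\zeta=\varepsilon^22^{-p}$ suffices, for some $p$ polynomial in the input length. ∎

## V. Sharpness of the Compensation Floor

We first prepare two lemmas that are used in both hardness proofs.

### A. Threshold Networks

A *threshold network* is a directed graph with in-degrees and out-degrees at most two, and a threshold $\tau_v\in\{\frac13,\frac23\}$ at each vertex. A *solution* assigns signals $t_v\in[0,1]$ such that, with $T_v=\sum_{u\to v}t_u$,

$$T_v\ge\tau_v+\tfrac1{10}\ \Rightarrow\ t_v\le\tfrac1{10},\qquad T_v\le\tau_v-\tfrac1{10}\ \Rightarrow\ t_v\ge\tfrac9{10}.\tag{11}$$

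**Lemma 4.** *Finding a solution of a threshold network is PPAD-hard.*

*Proof.* In the Pure-Circuit problem, variables take values in $\{0,1,\bot\}$, and each is the output of exactly one gate. A NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if it lies in $\{0,1\}$. Finding a satisfying assignment is PPAD-complete [7]. By inserting trees of PURIFY gates, we may assume that each variable is an input of at most one gate.

Create a vertex for each variable. Read $t\le\frac1{10}$ as $0$, $t\ge\frac9{10}$ as $1$, and other values as $\bot$. For a NOR gate, join both inputs to the output and give the output threshold $\frac13$. Then (11) enforces the gate.

For a PURIFY gate, join the input to a new vertex $v$ of threshold $\frac13$. Join $v$ to the two outputs, and give them thresholds $\frac13$ and $\frac23$. An input in $\{0,1\}$ is negated twice. In every case, the first output reads $0$ if $t_v\ge\frac12$, and the second reads $1$ if $t_v\le\frac12$. ∎

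### B. Gadgets

Each reduction replaces every vertex by a *gadget*, a group of locations, and reads a signal $t_v\in[0,1]$ as a continuous function of the gadget's variables. For fixed model parameters there are finitely many types of gadget, so $\bar r$ is bounded by a constant. Both reductions use weighted priority, the first with $Z=0$.

Let $\varepsilon\le\frac12$ be the accuracy. Some locations are *lots*. A lot has demand $\varepsilon$, and its riders' destinations are uniform over all other locations. Every location will have a path of rides to a lot, so Assumption 1 holds. Rides from lots bring a total mass of at most $\varepsilon$ to any location.

Take a sequence of such instances and $\varepsilon$-equilibria with $\varepsilon\to0$, each with a marked vertex $v$. Suppose that the gadgets within distance two of $v$ have a fixed form, and that the variables in their equations converge. We call the limit an *ideal state*. It has the following properties.

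- Condition (6) and the AV balance hold exactly. Away from lots, so do (4) and the assignment rule.
- Lots serve no rides, and $W_i=0$ at every lot that holds a positive mass of vehicles. This follows from $q_i(x_i+z_i)\le\varepsilon$ and (5).

**Lemma 5.** *Suppose that the AV masses in the gadgets are bounded by a constant in all $\varepsilon$-equilibria. Suppose also that every ideal state satisfies (11) at $v$, with strict inequalities in both conclusions. Then there is a constant $\varepsilon>0$ for which the signals of every $\varepsilon$-equilibrium solve the threshold network.*

*Proof.* At each location, either $e_i\le\frac12$ or $W_i\ge\frac12$. In the first case $x_i\le(A^Td)_i+\frac12$, and in the second $x_i\le2\bar rd_i$. So all variables in a gadget are bounded by a constant. If (11) failed for arbitrarily small $\varepsilon$, a subsequence would converge to an ideal state that contradicts the hypothesis. ∎

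### C. Hardness Below the Floor

**Theorem 4.** *Fix rational $\beta\in(0,1)$ and $\underline c\in[0,\beta)$. Under each assignment, the equilibrium problem restricted to $c_i\ge\underline c$ for all $i$ is PPAD-complete. It is hard even with no AVs, positive demands and constant $\varepsilon$.*

*Proof.* Membership is Proposition 1. Let $Z=0$ and $\kappa=\min\{\beta-\underline c,\,1-\beta\}$. A vertex $v$ with in-degree $\ell$ and out-degree $k$ is represented by a lot with $\gamma=0$ and the following five locations.

| Location | Demand | $\gamma$ | Riders go to |
|---|---|---|---|
| source | $(3-\beta k/2)/\beta$ | $2$ | sensor, plus, minus in the ratio $1:(1-\beta k/2):1$ |
| switch | $3/\beta$ | $1$ | sensor, plus, minus with probability $\frac13$ each |
| sensor | $1$ | $\beta\kappa(\tau_v-2\ell)/4$ | plus of each in-neighbor with probability $\frac12$; otherwise the lot |
| plus | $1$ | $\kappa$ | the lot |
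| minus | $1$ | $-\kappa$ | the lot |

Every $\gamma_i$ is at least $-\kappa$. Hence $c_i\ge\underline c$, and $W_i\ge-\kappa/(1-\beta)\ge-1$. Define $t_v$ as $2-2W_{\rm plus}/\kappa$, truncated to $[0,1]$. Consider an ideal state.

*Step 1: Sources and sensors serve all their demand.* At a source $r\ge2-\beta>1$, so $W\le1$ forces $q<1$ and $h=d$. Each sensor thus receives a mass of at least $1$, and it serves exactly $1$.

*Step 2: The plus and minus locations cancel.* In the gadget of $v$ or of an in-neighbor, let $\xi=\beta h_{\rm switch}/3\in[0,1]$. The plus location receives $1-\beta k/2$ from the source, $\beta k/2$ from sensors, and $\xi$ from the switch. The minus location also receives $1+\xi$.

The lot holds positive mass, so $r=\pm\kappa$ at these two locations. Thus $W<1$ and $e=0$ at both, which gives

$$W_{\rm plus}=-W_{\rm minus}=\frac{\kappa}{1+\xi}.$$

The signal is $t=2\xi/(1+\xi)$, and $W_{\rm plus}=\kappa(1-t/2)$.

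*Step 3: The switch applies the threshold.* In the gadget of $v$, Step 2 gives

$$r_{\rm sensor}=\frac{\beta\kappa}4(\tau_v-T_v),\qquad r_{\rm switch}=1+\frac\beta3\,q_{\rm sensor}\,r_{\rm sensor},$$

where $q_{\rm sensor}>0$. If $T_v>\tau_v$, then $W<1$ and $e=0$ at the switch. No ride ends there, so $\xi=0$ and $t_v=0$. If $T_v<\tau_v$, then $r>1$ at the switch. It therefore serves all its demand, so $\xi=1$ and $t_v=1$.

Lemmas 4 and 5 complete the proof. ∎

## VI. Weighted Priority Assignment

Under strict priority, one fleet is unaffected by the other. Under weighted priority, AVs lower drivers' earnings, earnings govern entry, and entry changes how many AVs receive rides. We show that this feedback makes the problem hard however well drivers are paid.

**Theorem 5.** *Fix rational $\beta\in(0,1)$ and $c>1$. Under weighted priority, with the relocation matrix $R$ part of the input, the equilibrium problem restricted to $c_i=c$ for all $i$ is PPAD-complete. It is hard even with positive demands and constant $\varepsilon$.*

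Any positive $d$ arises from a single price by choosing the masses of potential riders, so prices may also be uniform. The condition $c>1$ is needed. If $c\le1$, then $W\le\mathbf 1$ always, and $x=0$ together with Lemma 2 gives an equilibrium.

*Proof.* Membership is Proposition 1. Write $\gamma=c-\beta>0$, so that $W\ge0$. Put

$$g=\max\{1,\gamma\},\quad \nu=\tfrac12\min\{1,c-1\},\quad c'=c-\beta\nu>1,\quad B=g+1,\quad S=\lceil20g\rceil,$$

and define the positive, strictly decreasing function

$$G(s)=(1-\nu)\Big(1-\frac1{c'+\beta\nu\gamma/s}\Big),\qquad s>0 .$$

For a vertex $v$, let $w^*=B+S\tau_v$, and choose an integer $L=L_v$ with

$$L\,\big(G(w^*-1)-G(w^*)\big)\ge2S+g+1.\tag{12}$$

Put $N=\lceil LG(w^*)\rceil$ and $D=L/(c'-1)$. The gadget of $v$ has the following locations, where $1\le j\le L$ and $1\le k\le N+2S$.

| Location | Demand | Riders go to | Idle AVs go to |
|---|---|---|---|
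| valve $j$ | $1$ | reader $j$ with probability $\nu$; otherwise hub 1 | tap $j$ with probability $\nu$; otherwise meter 1 |
| reader $j$ | $1$ | lot $j$ | tap $j$ |
| lot $j$ | $\varepsilon$ | uniform | tap $j$ |
| tap $j$ | $\nu$ | drain lot | reader $j+1$; the depot if $j=L$ |
| hubs 1, 2 | $D$ | drain lot with probability $\nu$; otherwise the other hub | depot |
| meter $k$ | $1$ | drain lot if $k\le N$; otherwise output lot | meter $k+1$; the depot if $k=N+2S$ |
| drain lot | $\varepsilon$ | uniform | depot |
| output lot | $\varepsilon$ | uniform | reader 1 of each out-neighbor with probability $\frac12$; otherwise depot |

The signal $t_v\in[0,1]$ is the mass of AV rides at the last $2S$ meters, divided by $2S$.

Two further locations are shared by all gadgets. The *depot*, indexed by $0$, has demand $d_0=\sum_v(L_v+B)$. Its idle AVs stay there, and its riders go to a lot called the *distributor*. The distributor sends idle AVs to each valve with probability $1/d_0$, and to each first reader with probability $B/d_0$. Finally, let

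$$Z=n\Big(n+\sum_id_i\Big)+2(\bar r+1)d_0 .$$

*Step 1: The supply of AVs.* Apart from the loop at the depot, the relocation graph is acyclic. In an $\varepsilon$-equilibrium, every location other than the depot therefore holds at most $n+\sum_id_i$ AVs. Hence $z_0\ge2(\bar r+1)d_0$ and $W_0<\frac12$. It follows that $e_0\le\varepsilon$, $x_0\le2\varepsilon$ and $d_0-2\varepsilon\le a_0\le d_0$.

So the distributor relocates a mass within $4\varepsilon$ of $d_0$. Each valve receives $1+O(\varepsilon)$ AVs. The first reader of $v$ receives $w+O(\varepsilon)$ relocated AVs, where

$$w=B+ST_v>g .$$

These inflows are bounded, as are the rides into the gadget. By acyclicity, all AV masses in the gadget are bounded by a constant. From now on we consider an ideal state.

*Step 2: Taps and meters.* We claim that at such a location

$$a_i=\min\{z_i/g,\;d_i\}.\tag{13}$$

This is clear if $z_i=0$. Otherwise its destination lot holds positive mass, so $r_i=\gamma$. No ride ends at $i$, so $e_i=x_i$.

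If $x_i=0$, then $q_i=\min\{1,d_i/z_i\}$, and $W_i\le1$ gives $q_i\le1/g$. If $x_i>0$, then $W_i=1$, so $q_i=1/\gamma=1/g$, and also $q_i\le d_i/z_i$. In both cases $q_i=\min\{1/g,d_i/z_i\}$, which proves (13).

*Step 3: Both hubs have $W=1$.* Suppose the smaller of the two values is $W<1$. That hub has $e=0$, so its total mass is at most $L+D=c'D$, and $q\ge1/c'$. Since $c'=\gamma+\beta(1-\nu)$, it also has

$$r\ge\gamma+\beta(1-\nu)W>c'W .$$

Then $W=qr>W$, a contradiction.

*Step 4: Each reader measures $w$ and passes it on.* Suppose that reader $j$ receives $w$ relocated AVs, as is the case for $j=1$. Let $s\ge w>g$ be its total mass. Its lot holds positive mass, so $W_{\rm reader}=\gamma/s<1$. Thus $e=0$ there. Its only other arrivals are rides from valve $j$, so $s\in[w,w+1]$.

At valve $j$, Step 3 gives $r=c'+\beta\nu\gamma/s>1$, and so $q<1$. The valve has unit demand and unit AV mass, so drivers must be present. No ride ends at the valve, and hence $e>0$, $W=1$ and $q=1/r$. It therefore sends $(1-\nu)(1-1/r)=G(s)$ AVs to meter 1.

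The valve also sends $\nu/r$ AVs to the reader and $\nu(1-1/r)$ AVs to tap $j$. All AVs at the reader reach the tap, directly or through lot $j$. So the tap holds $w+\nu$ AVs. By (13), they serve exactly $\nu$ rides, and the remaining $w$ go on to reader $j+1$.

By induction this applies to every $j$. The AV mass $M$ at meter 1 therefore satisfies

$$LG(w+1)\le M\le LG(w).\tag{14}$$

*Step 5: The meters apply the threshold.* Suppose $T_v\ge\tau_v$. Then $w\ge w^*$, and $M\le N$ by (14). By (13), either each of the first $N$ meters removes a unit mass of AVs, or one of them holds less than $g$. In both cases at most $g$ AVs pass meter $N$. Hence $t_v\le g/(2S)\le\frac1{40}$.

Suppose instead $T_v\le\tau_v-\frac1{10}$. Since $S\ge20$, we have $w+1\le w^*-1$. By (12) and (14), $M\ge N+2S+g$. Every meter then holds at least $g$ AVs and has $a_i=1$. Hence $t_v=1$.

The construction takes polynomial time, so Lemmas 4 and 5 complete the proof. ∎

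By Theorem 3, these same instances are solvable in polynomial time under either strict assignment. The two constructions also show that the uniqueness in Theorem 2 fails in both hard cases.

**Corollary 1.** *In the settings of Theorems 4 and 5, with zero demand allowed at some locations, there are instances with $n$ locations and $2^{\Omega(n)}$ exact equilibria with distinct earnings vectors.*

*Proof.* Apply either construction to $K$ disjoint directed two-cycles with thresholds $\frac13$, and give the lots zero demand. Then $n=O(K)$. In each pair, choose one vertex to have signal $1$. We build an equilibrium for each of the $2^K$ choices.

For Theorem 4, take $\xi=1$ at chosen vertices and $\xi=0$ at the others. Set $x_i=r_id_i$ at sources and chosen switches, and $e_i=0$ elsewhere. The formulas in that proof verify (6).

For Theorem 5, each gadget has an exact solution for every input $w$. The reader equation is

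$$s=w+\nu\Big(\beta+\frac{1-\beta}{r}\Big),\qquad r=c'+\frac{\beta\nu\gamma}{s},$$

and it has a root in $[w,w+1]$ by continuity. Give the valves total mass $r$ and the hubs total mass $c'D$. With $q=1/c'$, the AV balance at the hubs gives $z_i\le c'D$, and their total arrivals are at most $L+D=c'D$. If $\gamma>1$, give each tap and meter total mass $\max\{z_i,\gamma d_i\}$. Set $e_i=0$ everywhere else.

By Step 5, input $1$ produces a signal of at most $\frac1{40}$, which in turn produces signal $1$. So the two gadgets of each pair are consistent. The depot holds the remaining AVs, and its balance follows from conservation of mass.

Different choices give different values of $W$ at a plus location or a reader. Drivers enter in all these equilibria, so $V=\beta\omega\mathbf 1+W$, and the earnings differ as well. ∎

## VII. Conclusion

We studied how freely entering drivers respond to a fixed platform policy in a mixed autonomy network. Under HV or AV priority, pay above $\beta(1-\beta)\omega$ per ride makes this response the solution of a convex program, with unique earnings given the demand open to drivers. With any lower floor, computing the response is PPAD-complete. Under weighted priority it is PPAD-complete at every uniform compensation above the per-period outside option.

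The hardness results concern worst-case networks and policies, which need not maximize profit. Theorem 5 uses location-dependent AV relocation, and its analogue for simpler rules, such as returning every idle AV to one depot, remains open. It also remains to extend the convex program to unequal distances, and the convergence result to dynamics in which flows and entry adjust on the same time scale.
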